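# LAST-ITERATE RATES OF AN INERTIAL SPLITTING METHOD FOR MONOTONE INCLUSIONS OF THREE OPERATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dong and Zhu proved convergence, without rates, of an inertial three-operator splitting method with two metrics and a self-adaptive step length. We bound its last iterate. The inclusion is assumed solvable, with two maximal monotone operators and one cocoercive operator, and the metrics satisfy the conditions of Dong and Zhu. The inertial factors may vary arbitrarily in $[0,t]$, $t<1$, and the relaxation parameters in $[\theta,\bar\theta]$, where $\theta>\vartheta:=(1-t+2t^2)/(1-t)^2$. We prove that the squared residual is $O(N^{-\beta})$ for some $\beta>0$, and we obtain a rate of strong convergence under uniform monotonicity. For fixed $t,\theta,\bar\theta$, the best worst-case exponent is asymptotic to $\ln(\theta/\vartheta)/\ln\kappa$ as a condition number $\kappa$ of the metrics tends to infinity. The same law governs the squared distance to the solution when the first maximal monotone operator is strongly monotone.

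**Keywords:** Monotone inclusions · Splitting method · Inertial factors · Self-adaptive step length · Last-iterate rate

**Mathematics Subject Classification** 47H05 · 65K15

## 1 Introduction

Inertial terms, introduced into the proximal point algorithm by Alvarez and Attouch (2001), are now common in splitting methods. Dong and Zhu (2022) combined them with a self-adaptive step length in order to solve

$$0\in A(x)+B(x)+C(x) \tag{1}$$

in a real Hilbert space $\mathcal H$, where $A,B$ are maximal monotone and $C$ is $c$-cocoercive. Their method, recalled as Algorithm 3.1 below, uses a metric $J$ in the resolvents, a metric $M$ in the update, inertial factors $t_k$ and relaxation parameters $\theta_k$. With $J=M=\alpha^{-1}I$ and no inertia it is the method of Davis and Yin (2017), which extends that of Lions and Mercier (1979).

Theorem 4.1 of Dong and Zhu gives weak convergence for nondecreasing inertial factors below $1/3$, suitably coupled to $\theta_k$. It gives strong convergence if $A$ or $B$ is uniformly monotone. It contains no rate. For general $J$ and $M$ the usual arguments bound only the best of the first $N$ iterates, since the step may be too long for the update to be nonexpansive.

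Our purpose is to bound the last iterate and to determine how the rate depends on the metrics. We assume

$$0\le t_k\le t<1,\qquad \theta\le\theta_k\le\bar\theta,\qquad \theta>\vartheta=\vartheta(t):=\frac{1-t+2t^2}{(1-t)^2}. \tag{2}$$

The conditions of Dong and Zhu imply (2) from some index on. Like them, we require $D_0:=J-\frac1{4c}I$ to be strongly monotone. There are then numbers $\nu>0$ and $\kappa\ge1$ such that

$$\nu\|Jv\|_{M^{-1}}^2\le\|v\|_{D_0}^2\le\kappa\nu\|Jv\|_{M^{-1}}^2,\qquad\forall v\in\mathcal H. \tag{3}$$

For every $\kappa$ and every solvable problem, we show that the squared residual at iteration $N$ is $O(N^{-\beta})$ with $\beta>0$. We also quantify the strong convergence. We then construct examples showing that, for fixed $t,\theta,\bar\theta$, the best worst-case exponent is

$$(1+o(1))\,\frac{\ln(\theta/\vartheta)}{\ln\kappa}\qquad(\kappa\to\infty). \tag{4}$$

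Thus the exponent $1$ of the best iterate does not carry over to the last iterate, but the loss is only logarithmic in $\kappa$.

Sect. 2 collects standard facts, and Sect. 3 states the method. The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5. Sect. 6 discusses earlier work and the origin of the techniques. Sect. 7 treats a linearly composed inclusion, and Sect. 8 concludes.

## 2 Preliminary Results

For a bounded, self-adjoint, strongly monotone linear operator $S$, write $\|v\|_S^2=\langle v,Sv\rangle$.

**Definition 1** An operator $C:\mathcal H\to\mathcal H$ is *$c$-cocoercive*, with $c>0$, if $\langle x-x',Cx-Cx'\rangle\ge c\|Cx-Cx'\|^2$ for all $x,x'$.

**Definition 2** A *modulus* of a monotone operator $A$ is a nondecreasing function $\phi_A:[0,\infty)\to[0,\infty)$ such that

$$\langle x-x',a-a'\rangle\ge\phi_A(\|x-x'\|),\qquad\forall a\in A(x),\ a'\in A(x').$$

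The zero function is allowed. The operator is *uniformly monotone* if it has a modulus that is positive on $(0,\infty)$. It is *$\mu$-strongly monotone*, with $\mu>0$, if $\mu s^2$ is a modulus.

Parts (a)–(c) of the next lemma can be found in Bauschke and Combettes (2017). Part (d) follows from the inequality $|\Psi'|^2\le2\|\Psi''\|_\infty\Psi$ of Glaeser (1963).

**Lemma 2.1**

(a) *Every monotone operator has a maximal monotone extension. A maximal monotone operator that is strongly monotone has a single-valued, everywhere defined inverse. Adding a continuous, everywhere defined monotone operator preserves maximality.*

(b) *If $T$ is maximal monotone, $s^k\in T(w^k)$, $w^k\rightharpoonup w$ and $s^k\to s$, then $s\in T(w)$.*

(c) *Suppose that $\|w^k-z\|$ converges for every $z$ in a nonempty set that contains all weak cluster points of $\{w^k\}$. Then $\{w^k\}$ converges weakly to a point of that set.*

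(d) *If $\Psi\ge0$ is smooth and compactly supported on $\mathbb R$, then $\sqrt\Psi$ is Lipschitz continuous.*

By (a), the characteristic operator used by Dong and Zhu,

$$T(x,u,v):=\big(A(x)+u+v\big)\times\big(B^{-1}(u)-x\big)\times\big(C^{-1}(v)-x\big), \tag{5}$$

is maximal monotone. We also need a classical property of proximal steps; see Brézis and Lions (1978).

**Lemma 2.2** *Let $R$ be continuous and monotone on a Hilbert space, and let $\Gamma>0$. For every $u$, the equation $u^++\Gamma R(u^+)=u$ has a unique solution. It satisfies $\|R(u^+)\|\le\|R(u)\|$, and $\|u^+-z^*\|\le\|u-z^*\|$ whenever $R(z^*)=0$.*

*Proof* Existence and uniqueness follow from Lemma 2.1(a). Monotonicity gives $\langle R(u^+)-R(u),R(u^+)\rangle\le0$ and $\langle u^+-z^*,u-u^+\rangle\ge0$. Now apply the Cauchy–Schwarz inequality. ∎

## 3 Method

The following hypotheses are in force in Sects. 3 and 4.

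**Assumption 3.1**

(i) $A$ and $B$ are maximal monotone with moduli $\phi_A,\phi_B$, and $C$ is $c$-cocoercive.

(ii) Problem (1) has a solution.

(iii) $J$, $M$ and $D_0=J-\frac1{4c}I$ are bounded, linear, self-adjoint and strongly monotone, and $\nu,\kappa$ satisfy (3).

(iv) The parameters satisfy (2).

**Algorithm 3.1**

*Step 0.* Take $z^{-1},z^0\in\mathcal H$ and set $k:=0$.

*Step 1.* Find $\hat z^k,x^k,y^k$ from

$$\hat z^k=z^k+t_k(z^k-z^{k-1}),$$

$$(J+A)(x^k)\ni J\hat z^k,\qquad (J+B)(y^k)\ni2Jx^k-J\hat z^k-C(x^k). \tag{6}$$

*Step 2.* Put

$$\gamma_k=\frac2{\theta_k}\,\frac{\|x^k-y^k\|_{D_0}^2}{\|J(x^k-y^k)\|_{M^{-1}}^2},\qquad z^{k+1}=\hat z^k-\gamma_kM^{-1}J(x^k-y^k).$$

Increase $k$ by one and return to Step 1.

If $x^k=y^k$, then $x^k$ solves (1). In that case we set $\gamma_k=2\nu/\theta_k$ so that the sequences remain defined. Within the bounds (2), the parameters may depend on the iterates.

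For the analysis we use the notation

$$(u,v):=\langle u,Mv\rangle,\qquad |u|:=\|u\|_M,\qquad |r|_D:=\|J^{-1}Mr\|_{D_0}.$$

Then (3) reads $\nu|r|^2\le|r|_D^2\le\kappa\nu|r|^2$. Let $x(z),y(z)$ be given by (6) with $z$ in place of $\hat z^k$, and put

$$R(z):=M^{-1}J\big(x(z)-y(z)\big),\qquad r^k:=R(\hat z^k).$$

Thus $|r^k|_D=\|x^k-y^k\|_{D_0}$, and

$$z^{k+1}=\hat z^k-\gamma_kr^k,\qquad 2|r^k|_D^2=\theta_k\gamma_k|r^k|^2,\qquad \frac{2\nu}{\bar\theta}\le\gamma_k\le\frac{2\kappa\nu}{\theta}. \tag{7}$$

If $R(z^*)=0$, then $x(z^*)=y(z^*)$ solves (1). Conversely, if $a^*\in A(x^*)$ and $-a^*-C(x^*)\in B(x^*)$, then $z^*=x^*+J^{-1}a^*$ is a zero of $R$. We fix a zero $z^*$ and write

$$x^*:=x(z^*),\qquad\Delta_0:=|z^0-z^*|^2+|z^0-z^{-1}|^2.$$

## 4 Convergence properties

We compare the iterates with an exact proximal sequence for $R$, started at a well-chosen earlier iterate. The comparison shows that the weighted sum of squared residuals over a final stretch of the run is at most a fixed fraction of the sum over a longer final stretch.

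Put $\Phi(z,z'):=\phi_A(\|x(z)-x(z')\|)+\phi_B(\|y(z)-y(z')\|)$.

**Lemma 4.1** *For all $z,z'\in\mathcal H$,*

$$(z-z',R(z)-R(z'))\ge|R(z)-R(z')|_D^2+\Phi(z,z').$$

*In particular, $R$ is Lipschitz continuous and maximal monotone for the inner product $(\cdot,\cdot)$.*

*Proof* By (6), $a:=J(z-x)\in A(x)$ and $b:=J(x-y)-a-v\in B(y)$, where $v:=C(x)$. Let a bar denote the value at $z$ minus the value at $z'$, and let $e=\bar x-\bar y$. Since $J$ is self-adjoint, expansion gives

$$\langle J\bar z,e\rangle=\langle\bar x,\bar a\rangle+\langle\bar y,\bar b\rangle+\|e\|_J^2+\langle\bar y,\bar v\rangle .$$

The left side equals $(z-z',R(z)-R(z'))$. The first two terms on the right add up to at least $\Phi(z,z')$. Finally,

$$\langle\bar y,\bar v\rangle\ge c\|\bar v\|^2-\|e\|\|\bar v\|\ge-\tfrac1{4c}\|e\|^2. \qquad ∎$$

To handle the inertia, set

$$\omega:=\frac1{1-t},\qquad b_t:=t(1+t)\omega,\qquad s_k:=1+t_k+t_kt_{k+1}+\cdots .$$

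Then $s_k=1+t_ks_{k+1}\in[1,\omega]$ and $\vartheta=1+b_t\omega$. Define

$$\delta^k:=z^k-z^{k-1},\qquad w^k:=z^{k-1}+s_k\delta^k,\qquad e^k:=w^k-\hat z^k=t_k(s_{k+1}-1)\delta^k,$$

$$\Gamma_k:=s_{k+1}\gamma_k,\qquad q_k:=s_{k+1}\gamma_k^2,\qquad\sigma_k:=q_k|r^k|^2,\qquad P_k:=s_k(b_t+1-s_k)|\delta^k|^2 .$$

From $0\le s_k-1\le b_t\le2\omega$ and (7) we obtain

$$|e^k|\le\omega|\delta^k|,\qquad0\le P_k\le2\omega^2|\delta^k|^2,\qquad2\Gamma_k|r^k|_D^2=\theta_k\sigma_k. \tag{8}$$

**Lemma 4.2** *For all $k\ge0$ we have $w^{k+1}=w^k-\Gamma_kr^k$, and*

$$(1-t)|\delta^{k+1}|^2\le t(1-t)|\delta^k|^2+\sigma_k, \tag{9}$$

$$\Gamma_k^2|r^k|^2-2\Gamma_k(e^k,r^k)+P_{k+1}\le P_k+\vartheta\sigma_k. \tag{10}$$

*Proof* Write $s=s_{k+1}$, $\tau=t_k$ and $v=\gamma_kr^k$. Then $\delta^{k+1}=\tau\delta^k-v$, so

$$w^{k+1}=z^k+s\tau\delta^k-sv=w^k-sv .$$

By convexity,

$$|\delta^{k+1}|^2\le\tau|\delta^k|^2+\frac{|v|^2}{1-\tau}\le\tau|\delta^k|^2+\omega|v|^2, \tag{11}$$

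which gives (9). The left side of (10) equals

$$b_ts|\delta^{k+1}|^2-s(s-1)\tau^2|\delta^k|^2+s|v|^2 .$$

By (11), this is at most $\big(b_ts\tau-s(s-1)\tau^2\big)|\delta^k|^2+\vartheta\sigma_k$. It remains to note that $P_k=(1+\tau s)(b_t-\tau s)|\delta^k|^2$ and

$$(1+\tau s)(b_t-\tau s)-b_ts\tau+s(s-1)\tau^2=b_t-\tau(1+\tau)s\ge0. \qquad ∎$$

**Lemma 4.3** *Given $j\ge0$ and $u^j\in\mathcal H$, define $u^{k+1}$ and $\rho^k$ for $k\ge j$ by*

$$u^{k+1}=u^k-\Gamma_k\rho^k,\qquad\rho^k=R(u^{k+1}).$$

*Then $\mathcal E_k:=|w^k-u^k|^2+P_k$ satisfies*

$$\mathcal E_{k+1}+2\Gamma_k\big(|r^k-\rho^k|_D^2+\Phi(\hat z^k,u^{k+1})\big)\le\mathcal E_k+\vartheta\sigma_k+2\Gamma_k(e^k,\rho^k). \tag{12}$$

*Proof* The sequence exists by Lemmas 2.2 and 4.1. Put $p=w^k-u^{k+1}$. Then $w^{k+1}-u^{k+1}=p-\Gamma_kr^k$ and $w^k-u^k=p-\Gamma_k\rho^k$. Hence

$$|w^{k+1}-u^{k+1}|^2-|w^k-u^k|^2\le-2\Gamma_k(p,r^k-\rho^k)+\Gamma_k^2|r^k|^2 .$$

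Substitute $p=(\hat z^k-u^{k+1})+e^k$, and apply Lemma 4.1 and (10). ∎

For $u^k\equiv z^*$, write $\mathcal E_k^*$ for $\mathcal E_k$. Then (8) and (12) give

$$\mathcal E^*_{k+1}+(\theta-\vartheta)\sigma_k+2\Gamma_k\Phi(\hat z^k,z^*)\le\mathcal E_k^*,\qquad\mathcal E_0^*\le4\omega^2\Delta_0. \tag{13}$$

Now fix $N\ge0$. For $0\le j\le N+1$ put

$$Q_j:=\sum_{k=j}^Nq_k,\quad S_j:=\sum_{k=j}^N\sigma_k,\quad F_j:=S_j+(1-t)|\delta^j|^2,\quad G_j:=|\delta^j|^2+Q_j|r^j|^2 .$$

By (9), $F_{k+1}\le F_k-(1-t)^2|\delta^k|^2$. Thus $\{F_j\}$ is nonincreasing, and

$$\sum_{k=j}^N|\delta^k|^2\le\omega^2F_j. \tag{14}$$

**Lemma 4.4** *Let $j\le N$ and take $u^j=\hat z^j$ in Lemma 4.3. Then*

$$\sum_{k=j}^N2\Gamma_k\big(|r^k-\rho^k|_D^2+\Phi(\hat z^k,u^{k+1})\big)\le\Big(\sqrt{\vartheta F_j}+2\omega^3\sqrt{G_j}\Big)^2. \tag{15}$$

*If moreover $m\le N$ and $Q_j\ge\kappa Q_m$, then*

$$\sqrt{\theta S_m}\le\sqrt{\vartheta F_j}+\big(2\omega^3+\bar\theta^{1/2}\big)\sqrt{G_j}. \tag{16}$$

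*Proof* Lemma 2.2 gives $|\rho^k|\le|r^j|$ for $k\ge j$. By (8), $\mathcal E_j=|e^j|^2+P_j\le3\omega^2G_j$. Since $\Gamma_k^2\le\omega q_k$, the Cauchy–Schwarz inequality, (8) and (14) yield

$$\sum_{k=j}^N2\Gamma_k(e^k,\rho^k)\le2\omega\sqrt{\omega^2F_j}\,\sqrt{\omega Q_j}\,|r^j|\le2\omega^3\sqrt{F_jG_j}.$$

Summing (12) and using $\vartheta\ge1$ proves (15).

If $Q_j\ge\kappa Q_m$, then $j\le m$. Since $2\nu\le\bar\theta\gamma_k$,

$$\sum_{k=m}^N2\Gamma_k|\rho^k|_D^2\le\kappa\bar\theta Q_m|r^j|^2\le\bar\theta G_j .$$

Also $\theta S_m\le\sum_{k=m}^N2\Gamma_k|r^k|_D^2$ by (8). Now (16) follows from (15) and Minkowski's inequality. ∎

By (7), $q_k\le\bar q:=\omega(2\kappa\nu/\theta)^2$, and

$$\frac{\bar q}{Q_0}\le\frac{\omega(\kappa\bar\theta/\theta)^2}{N+1}. \tag{17}$$

For $\xi\ge\bar q$, define the nondecreasing function

$$f(\xi):=\max\{F_j:\ 0\le j\le N,\ Q_j\le\xi\}.$$

**Lemma 4.5** *Let $\ell\ge4$, $\xi\ge2\bar q$ and $\ell\xi\le Q_0$. There is an index $j\le N$ such that*

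$$\xi\le Q_j\le\ell\xi,\qquad G_j\le\frac{4\omega^2f(\ell\xi)}{\ln(\ell/2)} .$$

*Proof* Let $j_1$ be the first index with $Q_{j_1}\le\ell\xi$. Then $Q_{j_1}\ge\ell\xi-\bar q\ge\ell\xi/2$. So the indices with $\xi\le Q_j\le\ell\xi$ form a nonempty interval $j_1,\dots,j_2$, and $0<Q_{j_2+1}<\xi$. On this interval $\pi_j:=q_j/Q_j\le1/2$. Therefore

$$2\sum_{j=j_1}^{j_2}\pi_j\ge-\sum_{j=j_1}^{j_2}\ln(1-\pi_j)=\ln\frac{Q_{j_1}}{Q_{j_2+1}}\ge\ln\frac\ell2 .$$

On the other hand, (14) gives

$$\sum_{j=j_1}^{j_2}\pi_jG_j\le\sum_{j=j_1}^{j_2}\big(|\delta^j|^2+\sigma_j\big)\le2\omega^2f(\ell\xi).$$

The smallest $G_j$ on the interval satisfies the claim. ∎

**Lemma 4.6** *Let $\vartheta/\theta<\lambda<1$. Choose $\ell\ge4$ so large that*

$$\sqrt{\vartheta/\theta}+\frac{2\omega\,(2\omega^3+\bar\theta^{1/2}+1)}{\sqrt{\ln(\ell/2)}}\le\sqrt\lambda, \tag{18}$$

*and put $\beta:=\ln(1/\lambda)/\ln(\ell^2\kappa)$. Then*

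$$f(\xi)\le\lambda^{-1}(\xi/Q_0)^\beta F_0,\qquad\forall\,\xi\ge2\bar q. \tag{19}$$

*Proof* Let $\Lambda=\ell^2\kappa$, and suppose first that $\Lambda\xi\le Q_0$. Applying Lemma 4.5 twice, we find $m$ and $j$ with

$$\xi\le Q_m\le\ell\xi,\qquad\kappa\ell\xi\le Q_j\le\Lambda\xi,\qquad \max\{G_m,G_j\}\le\frac{4\omega^2f(\Lambda\xi)}{\ln(\ell/2)} .$$

Then $Q_j\ge\kappa Q_m$, $F_j\le f(\Lambda\xi)$, and $f(\xi)\le F_m\le S_m+G_m$. Since $\theta\ge1$, (16) and (18) give

$$f(\xi)\le\lambda f(\Lambda\xi).$$

For any $\xi\in[2\bar q,Q_0]$, choose $n\ge0$ with $\Lambda^n\xi\le Q_0<\Lambda^{n+1}\xi$. Iteration gives $f(\xi)\le\lambda^nF_0$, and $\lambda^{n+1}=\Lambda^{-\beta(n+1)}\le(\xi/Q_0)^\beta$. For $\xi>Q_0$, use $f\le F_0$. ∎

**Theorem 4.1** *Let Assumption 3.1 hold and let $\vartheta/\theta<\lambda<1$. There are constants $L>1$ and $K$, depending only on $\lambda,t,\theta,\bar\theta$, and a constant $K'$ depending also on $\kappa$, such that the following hold with*

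$$\beta=\frac{\ln(1/\lambda)}{\ln(L\kappa)} .$$

(i) *The sequences $\{x^k\}$ and $\{y^k\}$ converge weakly to the same solution of (1).*

(ii) *For all $N\ge0$,*

$$\nu\|x^N-y^N\|_{D_0}^2\le K\Delta_0\,(N+1)^{-\beta}. \tag{20}$$

(iii) *For all $N\ge0$,*

$$\nu\,\phi_A\big(\tfrac12\|x^N-x^*\|\big)+\nu\,\phi_B\big(\tfrac12\|y^N-x^*\|\big)\le K'\Delta_0\,(N+1)^{-\beta/(1+\beta)}. \tag{21}$$

*In particular, both sequences converge strongly if $A$ or $B$ is uniformly monotone.*

*Proof* We take $L=\ell^2$ from Lemma 4.6. The constants $K,K'$ may change from line to line.

(i) By (13), $\sum_k\sigma_k<\infty$. Hence $r^k\to0$ by (7), and $\delta^k\to0$ by (9). So $e^k\to0$ and $P_k\to0$, and (13) shows that $|w^k-z^*|$ converges for every zero $z^*$ of $R$. By Lemma 2.1(b) and (c), $w^k$ and $\hat z^k$ converge weakly to a zero $\bar z$ of $R$.

Monotonicity of $A$ gives $\|x^k-x^*\|_J\le\|\hat z^k-z^*\|_J$. Hence $x^k$ is bounded, and so are

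$$a^k:=J(\hat z^k-x^k),\qquad v^k:=C(x^k),\qquad b^k:=J(x^k-y^k)-a^k-v^k .$$

The operator (5) satisfies

$$T(x^k,b^k,v^k)\ni\big(J(x^k-y^k),\,y^k-x^k,\,0\big)\to0 .$$

By Lemma 2.1(b), every weak cluster point $(x,b,v)$ of $(x^k,b^k,v^k)$ satisfies $A(x)\ni-b-v=J(\bar z-x)$. That is, $x=x(\bar z)$. So $x^k\rightharpoonup x(\bar z)$, and $y^k$ has the same weak limit because $r^k\to0$.

(ii) By (13), $F_0\le K\Delta_0$. By (7) and (8),

$$4\nu\bar\theta^{-2}|r^N|_D^2\le\sigma_N\le f(2\bar q).$$

Apply (19) and (17). The constant does not depend on $\kappa$, because $\kappa^\beta\le1/\lambda$ and $\beta\le\ln(1/\lambda)/\ln L$.

(iii) Put $\eta=(N+1)^{-\beta/(1+\beta)}$ and $\xi=2\bar q/\eta$. If $\ell\xi>Q_0$, then $N\le K'$ by (17), and (21) follows from (13).

Otherwise take $j$ from Lemma 4.5. By (17) and (19), $f(\ell\xi)\le K'\Delta_0\eta$. Thus

$$F_j+G_j\le K'\Delta_0\eta,\qquad\nu^2|r^j|^2\le\nu^2G_j/\xi\le K'\Delta_0\eta^2 .$$

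Start the comparison sequence at $u^j=\hat z^j$. The term $k=N$ in (15) gives

$$\nu\Phi(\hat z^N,u^{N+1})\le K'\Delta_0\eta .$$

By (8), (13) and (14), $|\hat z^j-z^*|^2\le K\Delta_0$. Lemmas 4.1 and 2.2 then give

$$\nu\Phi(u^{N+1},z^*)\le\nu|u^{N+1}-z^*|\,|\rho^N|\le\nu|\hat z^j-z^*|\,|r^j|\le K'\Delta_0\eta .$$

Every modulus satisfies $\phi(\frac12\|p-p''\|)\le\phi(\|p-p'\|)+\phi(\|p'-p''\|)$. Adding the last two displays therefore proves (21). Strong convergence follows from (20) and (21). ∎

## 5 Sharpness of the exponent

Theorem 4.1 allows any $\lambda\in(\vartheta/\theta,1)$. We now prove a reverse estimate for any $\lambda\in(0,\vartheta/\theta)$. We first build a trajectory with constant parameters and $\gamma_k\equiv1$, and then find operators that generate it. Auxiliary symbols in this section are local to it.

Let $\zeta=(\zeta^k)_{k=-1}^{N+1}$ be a sequence in a Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. For $0\le k\le N$ put

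$$\hat\zeta^k:=\zeta^k+t(\zeta^k-\zeta^{k-1}),\qquad r^k(\zeta):=\hat\zeta^k-\zeta^{k+1}.$$

We add an index $\infty$ to represent the solution. All vectors, function values and correlations at this index, or at $\infty\pm1$, are zero. For distinct $k,l\in\{0,\dots,N,\infty\}$ put

$$\Pi_\zeta(k,l):=2\big(\hat\zeta^k-\hat\zeta^l,\ r^k(\zeta)-r^l(\zeta)\big).$$

This quantity is additive over orthogonal components of $\zeta$.

Given $\beta\in(0,1/2]$, $\Lambda>1$, $W\ge1$ and a large number $\tau_*$, let

$$h(\tau):=\tau^{\beta-1},\qquad\tau_k:=\tau_*+N-k,\qquad h_k:=h(\tau_k),\qquad W_j:=W\sqrt{\Lambda2^j}\quad(j\in\mathbb Z).$$

In the next two lemmas, $o(1)$ denotes a quantity that tends to zero as $\tau_*\to\infty$, uniformly in $N,k,l$, with all other parameters fixed. For $0\ne p\in C_c^\infty(\mathbb R)\subset L^2(\mathbb R)$ define

$$p_{j,k}(x):=W_j^{-1/2}p\big((x-k)/W_j\big),\qquad\varrho_j^p=\varrho_j^p(k,l):=(p_{j,k},p_{j,l})/|p|^2 .$$

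The correlation $\varrho_j^p$ lies in $[-1,1]$ and depends only on $(k-l)/W_j$.

**Lemma 5.1** *Let $\Psi\ge0$ be smooth and supported in $[1,4\Lambda]$, and put $\Psi_j(\tau)=2^{j\beta}\Psi(\tau/2^j)$. Define*

$$\zeta^k=\big(\Psi_j(\tau_k)^{1/2}\,p_{j,k}\big)_{j\in\mathbb Z}\in\mathcal L:=\bigoplus_{j\in\mathbb Z}L^2(\mathbb R).$$

*Then*

$$\Pi_\zeta(k,l)\ge(1-t)|p|^2\sum_j(1-\varrho_j^p)\big(\Psi_j'(\tau_k)+\Psi_j'(\tau_l)\big)-o(1)(h_k+h_l), \tag{22}$$

$$|r^k(\zeta)-r^l(\zeta)|^2=(1-t)^2|p'|^2\sum_j(1-\varrho_j^{p'})\frac{\Psi_j(\tau_k)+\Psi_j(\tau_l)}{W_j^2}+o(1)(h_k+h_l). \tag{23}$$

*Proof* Call $j$ active at $k\neq\infty$ if $\tau_k\in[2^j-1,4\Lambda2^j+1]$. An index that is active at neither $k$ nor $l$ contributes nothing. For large $\tau_*$, boundedly many indices are active at $k$. For each of them $T:=2^j$ is comparable to $\tau_k$, so $T^{\beta-3/2}=o(1)h_k$. It therefore suffices to treat one component $\zeta_j$ with error $O(T^{\beta-3/2})$.

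The function $\alpha=\Psi_j^{1/2}$ is $O(T^{\beta/2})$. By Lemma 2.1(d), its Lipschitz constant is $O(T^{\beta/2-1})$. Also $\Psi_j''=O(T^{\beta-2})$, and $W_j$ is comparable to $T^{1/2}$. For unit vectors $v,v'$ with $(v,v')=\varrho$ we shall use

$$|av-a'v'|^2=(1-\varrho)(a^2+a'^2)+\varrho(a-a')^2. \tag{24}$$

Let $u_i=\zeta_j^{k+i}-\zeta_j^{l+i}$ and $\hat u=(1+t)u_0-tu_{-1}$. Since $|\hat u|^2\ge(1+t)|u_0|^2-t|u_{-1}|^2$,

$$\Pi_{\zeta_j}(k,l)=2(\hat u,\hat u-u_1)\ge|\hat u|^2-|u_1|^2\ge t\big(|u_0|^2-|u_{-1}|^2\big)-\big(|u_1|^2-|u_0|^2\big).$$

Expand $|u_i|^2$ by (24). The correlation does not depend on $i$, and it vanishes unless $|k-l|=O(T^{1/2})$. In that case $\alpha(\tau_{k+i})-\alpha(\tau_{l+i})$ is $O(T^{\beta/2-1/2})$, and it changes by $O(T^{\beta/2-1})$ when $i$ increases by one. Hence, for $i=-1,0$,

$$|u_{i+1}|^2-|u_i|^2=-|p|^2(1-\varrho_j^p)\big(\Psi_j'(\tau_k)+\Psi_j'(\tau_l)\big)+O(T^{\beta-3/2}).$$

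This proves (22).

Next, $r^k(\zeta_j)=t(\zeta_j^k-\zeta_j^{k-1})-(\zeta_j^{k+1}-\zeta_j^k)$. Taylor's formula for translates of $p$ in $L^2(\mathbb R)$ gives

$$r^k(\zeta_j)=(1-t)W_j^{-1}\alpha(\tau_k)\,(p')_{j,k}+O(T^{\beta/2-1}).$$

The leading term is $O(T^{\beta/2-1/2})$. Apply (24) to the leading terms at $k$ and $l$. The last term of (24) is now $O(T^{\beta-2})$, and (23) follows. ∎

Let

$$\mathcal K_1=\mathcal L,\qquad\mathcal K_2=\ell^2(\mathbb Z)\oplus\mathcal L\oplus\ell^2(\mathbb N_0),\qquad\mathcal K=\mathcal K_1\oplus\mathcal K_2 .$$

Let $D$ act as $\kappa\nu I$ on $\mathcal K_1$ and as $\nu I$ on $\mathcal K_2$, and write $|r|_D^2=(r,Dr)$.

**Lemma 5.2** *Let $0\le t<1$, $\theta>\vartheta$ and $0<\lambda<\vartheta/\theta$. There are $\varepsilon,\nu>0$ and $L\ge1$, depending only on $\lambda,t,\theta$, with the following property. Let $\kappa\ge L/\lambda^2$ and $\beta=\ln(1/\lambda)/\ln(\kappa/L)$. Then for every $N\ge0$ there is a sequence $z$ in $\mathcal K$ such that, with $r^k=r^k(z)$,*

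$$\Pi_z(k,l)\ge2(1+\varepsilon)|r^k-r^l|_D^2\qquad\text{for all distinct }k,l, \tag{25}$$

$$2|r^k|_D^2=\theta|r^k|^2>0\qquad\text{for }0\le k\le N, \tag{26}$$

$$|z^0|^2+|z^{-1}|^2\le K(N+1)^\beta|r^N|^2, \tag{27}$$

*where $K$ is independent of $N$.*

*Proof* The sequence has four orthogonal parts, $z=(Y,V,X,Z)$, with $Y$ in $\mathcal K_1$. The part $V$ has a large residual and creates slack in (25). The part $Y$ makes (26) possible. The part $X$ stores slack and releases it later to compensate for $Y$. The part $Z$ makes (26) exact.

Put $\Lambda=\kappa/L$, where $L$ is chosen in Step 3. Then $\Lambda^{-\beta}=\lambda$ and $\beta\le1/2$. Fix $\varepsilon\in(0,1)$ with

$$\lambda\theta(1+\varepsilon)^3<\vartheta-\varepsilon .$$

*Step 1: the part $V$.* Let $U$ be the shift on $\ell^2(\mathbb Z)$ and let $\nabla=U-I$. For finitely supported $n$, put $\hat n=n+tU^{-1}\nabla n$ and $\check n=\hat n-Un$. Expansion gives

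$$2(\hat n,\check n)=(1-t+2t^2)|\nabla n|^2+t|\nabla^2n|^2,\qquad|\check n|^2=(1-t)^2|\nabla n|^2+t|\nabla^2n|^2. \tag{28}$$

For $n(i)=\max\{m-|i|,0\}$ we have $|\nabla n|^2=2m$ and $|\nabla^2n|^2=6$. Taking $m$ large and rescaling, we fix $n$ with $|\check n|=1$ and $2(\hat n,\check n)\ge\vartheta-\varepsilon$.

Call a pair $k\ne l$ *near* if both indices are finite and $|k-l|\le2m+2$, and *far* otherwise. For the sequence $(U^kn)_k$ and finite $k\ne l$, the number $\Pi(k,l)$ is the first form in (28) evaluated at $(U^k-U^l)n\ne0$. So it is positive and depends only on $|k-l|$. Fix $\delta>0$ such that this number is at least $2\delta$ for all near pairs, and such that

$$\delta\le\vartheta-\varepsilon-\lambda\theta(1+\varepsilon)^3 .$$

Set $V^k=h_k^{1/2}U^kn$. For bounded $i$ we have $h_{k+i}/h_k=1+o(1)$. For far pairs, the vectors at $k$ and $l$ have disjoint supports. Consequently $|r^k(V)|^2=(1+o(1))h_k$, and

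$$\Pi_V(k,l)\ge\begin{cases}(\delta-o(1))(h_k+h_l)&\text{for near pairs},\\(\vartheta-\varepsilon-o(1))(h_k+h_l)&\text{for far pairs}.\end{cases} \tag{29}$$

*Step 2: the parts $X$ and $Y$.* Fix $g\in C_c^\infty(\mathbb R)$ with

$$|g|=1,\qquad\int g=0,\qquad\int g(x)g(x-s)\,dx\ge-\varepsilon\quad\text{for all }s .$$

To obtain $g$, take a nonnegative $g_0\in C_c^\infty(\mathbb R)$ of norm one and normalize $g_0(x)-a\,g_0(ax)$ for small $a>0$; the subtracted term has norm $\sqrt a$. Let $\bar g\in C_c^\infty(\mathbb R)$ be the primitive of $g$.

Fix a smooth $\chi\ge0$, supported in $[1,4]$, with $\sum_j\chi(\tau/2^j)=1$ for $\tau>0$. Put

$$H_j(\tau)=\chi(\tau/2^j)h(\tau),\qquad\tilde H_j(\tau)=\Lambda^{-1}H_j(\tau/\Lambda),\qquad E_j(\tau)=\int_{\tau/\Lambda}^{\tau}H_j(s)\,ds .$$

Then

$$E_j'=H_j-\tilde H_j,\qquad\sum_jH_j=h,\qquad\sum_j\tilde H_j=\lambda h .$$

Both $E_j$ and $W_j^2H_j$ have the form required of $\Psi_j$ in Lemma 5.1. Let $X$ and $Y$ be the sequences of that lemma with

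$$X:\ \ p=g,\quad\Psi_j=\frac{(1+\varepsilon)^2\theta}{1-t}E_j;\qquad\quad Y:\ \ p=\bar g,\quad\Psi_j=\frac{(1+\varepsilon)\theta}{2\kappa\nu(1-t)^2}W_j^2H_j .$$

By (23),

$$2\kappa\nu|r^k(Y)-r^l(Y)|^2=(1+\varepsilon)\theta\sum_j(1-\varrho_j^g)\big(H_j(\tau_k)+H_j(\tau_l)\big)+o(1)(h_k+h_l). \tag{30}$$

When we combine this with (22) for $X$, the terms containing $H_j$ cancel:

$$\begin{aligned}&\Pi_X(k,l)-2(1+\varepsilon)\kappa\nu|r^k(Y)-r^l(Y)|^2\\&\qquad\ge-(1+\varepsilon)^2\theta\sum_j(1-\varrho_j^g)\big(\tilde H_j(\tau_k)+\tilde H_j(\tau_l)\big)-o(1)(h_k+h_l).\end{aligned}$$

We always have $1-\varrho_j^g\le1+\varepsilon$. For near pairs and active $j$ we have $1-\varrho_j^g=o(1)$, since $W_j\to\infty$. Together with (29), this gives, for all pairs,

$$\Pi_V(k,l)+\Pi_X(k,l)-2(1+\varepsilon)\kappa\nu|r^k(Y)-r^l(Y)|^2\ge(\delta-o(1))(h_k+h_l). \tag{31}$$

Two more estimates are needed. First, $2^j|H_j'|\le(\|\chi'\|_\infty+1)h$, and at most three of the $H_j'$ are nonzero at any point. Second, $E_j\le3\cdot2^{j\beta}$, so $E_j/W_j^2\le3h(\Lambda2^j)/W^2$. Moreover $E_j(\tau)=0$ unless $\Lambda2^j\ge\tau/4$. Since $\beta\le1/2$, summing a geometric series gives $\sum_jE_j/W_j^2\le42h/W^2$.

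Now apply (22) to $Y$, and (23) with $l=\infty$ to $X$. Using $\Lambda/\kappa=1/L$, we obtain

$$\Pi_Y(k,l)\ge-\Big(\frac{K_1W^2}{L\nu}+o(1)\Big)(h_k+h_l),\qquad|r^k(X)|^2\le\Big(\frac{K_1}{W^2}+o(1)\Big)h_k, \tag{32}$$

where $K_1$ depends only on $t,\theta,\varepsilon,g,\chi$.

*Step 3: the constants and the part $Z$.* Choose $W$ with $K_1/W^2\le\varepsilon/4$. Put $\nu=\min\{\theta/8,\delta/96\}$. Then choose $L\ge1$ with

$$\frac{K_1W^2}{L\nu}\le\frac\delta4,\qquad\Big(1-\frac\theta{2L\nu}\Big)(1+\varepsilon)\ge1+\frac\varepsilon2 .$$

These choices depend only on $\lambda,t,\theta$.

The equality in (26) holds exactly when the $\mathcal K_2$-component $r_2^k$ of $r^k$ satisfies

$$|r_2^k|^2=m_k:=\frac{2\kappa\nu-\theta}{\theta-2\nu}\,|r^k(Y)|^2 .$$

By (30) with $l=\infty$,

$$m_k=\frac{1-\theta/(2\kappa\nu)}{1-2\nu/\theta}\,(1+\varepsilon+o(1))\,h_k .$$

For large $\tau_*$ we therefore have $(1+\varepsilon/3)h_k\le m_k\le3h_k$. By Step 1 and (32), we can then define $\eta_k\ge0$ by

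$$\eta_k^2=m_k-|r^k(V)|^2-|r^k(X)|^2 .$$

For $0\le i\le N$, let the $i$th coordinate of $Z^k\in\ell^2(\mathbb N_0)$ be

$$Z_i^k=\frac{\eta_i}{1-t}\ \ \text{if }k\le i,\qquad Z_i^k=\frac{\eta_i\,t^{k-i}}{1-t}\ \ \text{if }k>i .$$

Let its other coordinates be zero. Then $r^k(Z)$ is $\eta_k$ times the $k$th unit vector, so (26) holds. Also $\hat Z_k^l\le\hat Z_k^k$ for all $l$, including $l=\infty$. Hence $\Pi_Z(k,l)\ge0$.

*Step 4: conclusion.* We have

$$2(1+\varepsilon)\nu|r_2^k-r_2^l|^2\le8\nu(m_k+m_l)\le\tfrac\delta4(h_k+h_l).$$

With (31), (32) and $\Pi_Z\ge0$, this gives

$$\Pi_z(k,l)-2(1+\varepsilon)|r^k-r^l|_D^2\ge\big(\tfrac\delta2-o(1)\big)(h_k+h_l).$$

Fix $\tau_*$, independently of $N$, so large that Step 3 applies and the right side is nonnegative. This proves (25).

For $k\in\{-1,0\}$, the norm $|V^k|$ is bounded. Only boundedly many components of $X^k$ and $Y^k$ are nonzero, and each has squared norm $O(\tau_k^\beta)$. Also

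$$|Z^k|^2\le3(1-t)^{-2}\sum_{i=0}^Nh_i=O\big((N+1)^\beta\big).$$

Since $|r^N|^2\ge m_N\ge h(\tau_*)$, we obtain (27). ∎

**Theorem 5.1** *Let $0\le t<1$, $\theta>\vartheta$ and $0<\lambda<\vartheta/\theta$. There is $L\ge1$, depending only on $\lambda,t,\theta$, such that the following holds for every $\kappa\ge L/\lambda^2$, with*

$$\beta=\frac{\ln(1/\lambda)}{\ln(\kappa/L)} .$$

*There exist a separable Hilbert space, data $J,M,c,\nu$ satisfying Assumption 3.1(iii) with this $\kappa$, and constants $\mu,K_0>0$, all independent of $N$, with the following property. For every $N\ge0$ there are a solvable problem (1), with $A,B$ maximal monotone, $A$ $\mu$-strongly monotone and $C=0$, and starting points $z^{-1},z^0$, for which Algorithm 3.1 with $t_k\equiv t$ and $\theta_k\equiv\theta$ gives*

$$\|x^N-y^N\|^2=\|x^N-x^*\|^2\ge K_0\Delta_0\,(N+1)^{-\beta}>0 .$$

*Proof* Take the data of Lemma 5.2. Choose $c$ so large that $d:=1-1/(4c)$ satisfies $\mu:=(1+\varepsilon)d-1>0$. Put $M=D/d$ and $J=I$. Let $\mathcal H$ be $\mathcal K$ with the inner product $\langle u,v\rangle:=(u,M^{-1}v)$.

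Then $M$ is self-adjoint and strongly monotone on $\mathcal H$, $\langle u,Mv\rangle=(u,v)$, and $D_0=dI$. For $v=Mr$ we have

$$\|v\|_{D_0}^2=d\|v\|^2=|r|_D^2,\qquad\|Jv\|_{M^{-1}}^2=|r|^2 .$$

So (3) holds, and the notation agrees with that of Sect. 3.

Set $x^k=Mr^k$ and $a^k=\hat z^k-x^k$ for $k\in\{0,\dots,N,\infty\}$. By (25),

$$\langle x^k-x^l,a^k-a^l\rangle=\tfrac12\Pi_z(k,l)-\|x^k-x^l\|^2\ge\mu\|x^k-x^l\|^2 .$$

Extend the monotone set $\{(x^k,a^k-\mu x^k)\}$ to a maximal monotone operator and add $\mu I$. The resulting operator $A$ is maximal monotone and $\mu$-strongly monotone. It satisfies $a^k\in A(x^k)$, and in particular $0\in A(0)$.

Let $B$ be the normal cone operator of $\{0\}$, and let $C=0$. Then $y(z)\equiv0$, and we may take $z^*=x^*=0$. The points $x^k$ solve the first inclusion in (6), and (26) gives $\gamma_k=1$. By induction, Algorithm 3.1 reproduces the sequence $z$ up to index $N+1$. Since $\|x^N\|^2\ge\nu|r^N|^2>0$, the claim follows from (27). ∎

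Fix $t,\theta,\bar\theta$ as in (2). Let $\beta_{\rm res}(\kappa)$ be the supremum of all $\beta$ for which (20) holds for all $N$, all starting points and all data satisfying Assumption 3.1, with a constant depending only on $\beta,\kappa,t,\theta,\bar\theta$. Define $\beta_{\rm dist}(\kappa)$ in the same way over the data in which $A$ is $\mu$-strongly monotone for some $\mu>0$, with $\nu\mu\|x^N-x^*\|^2$ on the left of (20). The precise form of (4) is the following.

**Corollary 5.1**

$$\lim_{\kappa\to\infty}\beta_{\rm res}(\kappa)\ln\kappa=\lim_{\kappa\to\infty}\beta_{\rm dist}(\kappa)\ln\kappa=\ln\frac{\theta\,(1-t)^2}{1-t+2t^2}.$$

*Proof* In Theorem 4.1, both $\beta\ln\kappa$ and $\frac\beta{1+\beta}\ln\kappa$ tend to $\ln(1/\lambda)$ as $\kappa\to\infty$. So both lower limits are at least $\ln(1/\lambda)$ for every $\lambda\in(\vartheta/\theta,1)$. By Theorem 5.1, both upper limits are at most $\ln(1/\lambda)$ for every $\lambda\in(0,\vartheta/\theta)$. Let $\lambda\to\vartheta/\theta$. ∎

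For example, when $\theta=2$ the limit is $\ln2$ at $t=0$, and it tends to zero as $t\uparrow1/3$.

## 6 Comparisons with existing results

Dong and Zhu (2022) take $\theta_k\in(1,2]$ and a nondecreasing sequence $\{t_k\}$ with limit $t\le1/3$. Their upper bound on $t_{k+1}$ expresses the requirement

$$\theta_k-1-(\theta_k+\theta_{k+1}-1)t_{k+1}-(2-\theta_{k+1})t_{k+1}^2\ge\varepsilon$$

for a fixed $\varepsilon>0$. This implies

$$\theta_k\ge t_{k+1}\theta_{k+1}+(1-t_{k+1})\vartheta(t_{k+1})+\varepsilon .$$

Taking lower limits gives $\liminf_k\theta_k>\vartheta(t)$. Thus (2) holds after finitely many iterations. Theorem 4.1 therefore contains both parts of their theorem and adds a last-iterate rate to each.

The threshold $\vartheta$ is not new. It appears, for example, as inequality (18) of Maulén et al. (2024). Those authors, and Cortild and Peypouquet (2025), bound the best iterate of inertial schemes for quasi-nonexpansive operators. Alves and Marcavillaca (2020) give best-iterate and ergodic bounds for an inertial hybrid proximal extragradient method. For Algorithm 3.1, (13) likewise gives $\min_{k\le N}\|x^k-y^k\|^2=O(1/N)$. Theorem 5.1 shows that, for large $\kappa$, no uniform bound of this order holds for the last iterate. We know of no published last-iterate rate for Algorithm 3.1 with general $J$ and $M$.

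For $J=M=\alpha^{-1}I$, $\alpha<2c$ and no inertia, Davis and Yin (2017) prove the rate $o(1/N)$ for the squared residual. Under strong monotonicity they prove $o(N^{-1/2})$ for the squared distance to the solution. In that case $\kappa=1$, and their exponents are better than those of Theorem 4.1. The present results are aimed at large $\kappa$, where $\gamma_k$ can far exceed the value $2\nu$ up to which Lemma 4.1 makes $I-\gamma_kR$ nonexpansive.

Several ingredients have precedents:

- The step length is a relaxed projection onto a separating half-space, in the spirit of Solodov and Svaiter (1999).
- Lemma 4.1 is a two-point form of Lemma 4.3 of Dong and Zhu. For scalar metrics, see Davis and Yin (2017) and Aragón-Artacho and Torregrosa-Belén (2022).
- The weights $s_k$, and their use for non-monotone inertial factors, come from Attouch and Cabot (2020).
- Comparing the final iterates with an earlier iterate is a device used by Shamir and Zhang (2013). The iteration in Lemma 4.6 follows the hole-filling argument of Widman (1971).
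- Producing operators from finite monotone data is standard in performance estimation; see Ryu et al. (2020).

Zamani and Glineur (2024) found a related gap between the best and the last iterate for the subgradient method with Polyak's step.

## 7 An application

Dong and Zhu also consider the inclusion

$$0\in C(x)+A(x)+Q^*B(Qx-q),$$

where $Q:\mathcal H\to\mathcal G$ is bounded and linear, $q\in\mathcal G$, and $B$ is maximal monotone on a Hilbert space $\mathcal G$. Assume that it has a solution. On $\mathcal H\times\mathcal G$ it takes the form (1) with

$$\mathbf A=A\times B^{-1},\qquad\mathbf B(x,u)=(Q^*u,\ q-Qx),\qquad\mathbf C(x,u)=(C(x),0).$$

Take $J=\operatorname{diag}(\alpha_1^{-1}I,\alpha_2^{-1}I)$ with $\alpha_1,\alpha_2\in(0,4c)$, and take $M=I$. Then (3) holds with $\kappa$ equal to the ratio of the larger to the smaller of the numbers $\alpha_i(1-\alpha_i/(4c))$.

Let $\mathbf x^N,\mathbf y^N$ be the iterates of Algorithm 3.1 under (2). By (6),

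$$J(\mathbf x^N-\mathbf y^N)\in\mathbf A\mathbf x^N+\mathbf B\mathbf y^N+\mathbf C\mathbf x^N .$$

Since $\mathbf B$ is $\|Q\|$-Lipschitz, Theorem 4.1 bounds the primal-dual residual at the last iterate:

$$\operatorname{dist}\big(0,(\mathbf A+\mathbf B+\mathbf C)\mathbf x^N\big)\le(\|J\|+\|Q\|)\,\|\mathbf x^N-\mathbf y^N\|=O(N^{-\beta/2}).$$

## 8 Conclusions

Under Assumption 3.1, the last iterate of the inertial splitting method has a polynomially decaying residual, and uniform monotonicity gives a rate of strong convergence. For fixed parameter bounds, the optimal worst-case exponent of the squared residual is asymptotic to $\ln(\theta/\vartheta)/\ln\kappa$ as $\kappa\to\infty$. So is that of the squared distance to the solution when $A$ is strongly monotone.

The sharpness is asymptotic in $\kappa$, and the examples in Theorem 5.1 depend on $N$. We have not determined the optimal exponent for a fixed $\kappa$.
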